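# Does a binarized benchmark know its Bayes error? Sharp limits on recovering the multi-class Bayes error from binary tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error tells us when a benchmark has no room left for improvement. Many of its estimators are designed for two classes, so a $K$-class benchmark is often binarized by merging its classes into two groups. We ask what the resulting binary Bayes errors reveal about the original problem. We show that they determine the $K$-class Bayes error up to a factor of $4/3$, and that this factor is optimal for every $K\ge3$. If classes may be merged at random, the $K$-class Bayes error is determined exactly, but its recovery is severely ill-posed. With many classes, an error of $\delta$ in the binary Bayes errors leaves an uncertainty of $\Theta(1/\log^2(1/\delta))$, and the minimax error from exact binary soft labels on $n$ instances is $\Theta(1/\log^2n)$. Finally, we characterize the groupings for which reaching the binary Bayes errors proves that a classifier is Bayes optimal. It suffices to use $O(\log K)$ unbalanced groupings, whereas balanced ones must number at least $K-1$.

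## 1 Introduction

A test error is easier to interpret when we know the lowest error that any classifier could reach. For binary classification, Ishida et al. (2023) estimated this quantity, the *Bayes error*, by averaging labels that report the uncertainty of each instance. Their method needs neither a model nor the instances.

Their benchmarks, however, have ten classes. They merged the classes of CIFAR-10 into two groups in four different ways, and merged the predictions of ten-class networks accordingly. Under the CIFAR-10H label distribution, a Vision Transformer came close to the estimated Bayes error on these tasks. Binarization remains in use in later work (Ushio et al., 2026).

This practice raises a question. **How much do the Bayes errors of the binarized tasks tell us about the Bayes error of the original task?** A direct multi-class estimator exists when full posterior vectors are available (Jeong et al., 2023). Our question concerns what can be concluded from binary results, whichever method produced them. The classical bound from one-versus-one tasks leaves a factor of $K/2$, and an elementary bound from one-versus-rest tasks leaves a factor of $2$. To our knowledge, the limits of such reductions have not been determined.

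We make three contributions.

First, we show that the best possible factor for groupings is exactly $4/3$. An explicit family of fewer than $2K$ groupings attains it, and at least $K-1$ are necessary. Any fixed larger factor is attained with $O(\log K)$ groupings.

Second, we consider every binary task that can be generated from the label, including randomized ones. These tasks remove the factor $4/3$, but only at a logarithmic rate, which we determine up to constants. The upper bound is attained by a weighted average of binary uncertainty labels and does not depend on $K$. The matching lower bound holds even for exact soft labels of several adaptively chosen tasks per instance.

Third, we determine when optimality on binarized tasks implies optimality on the original task. We then apply the results to the four CIFAR-10 groupings. Earlier work is discussed in App. B, and the proofs are collected in App. C.

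## 2 Background

We fix notation for the multi-class problem and for the binary tasks derived from it. Throughout, $K\ge3$, logarithms are natural, and $c,C$ denote positive absolute constants.

**Multi-class Bayes error.** Let $(x,y)$ be an instance with label $y\in[K]$. Its posterior vector $P=(p(y=k\mid x))_{k\in[K]}$ lies in the probability simplex $\Delta_K$. The Bayes error is

$$\beta^*=\mathbb E[b^*(P)],\qquad b^*(p)=1-\max_kp_k .$$

Every law on $\Delta_K$ is the law of some posterior vector, as we see by taking $x=P$. We therefore identify a distribution with the law of $P$.

**Binary tasks.** Any binary label generated from $y$ alone has the following form.

**Definition 2.1.** A *task* is a vector $u\in[-1,1]^K$. It replaces $y$ by $+1$ with probability $(1+u_y)/2$ and by $-1$ otherwise. A task is a *grouping* if $u\in\{\pm1\}^K$. A grouping is *balanced* if $\sum_ku_k=0$.

The *soft label* of task $u$ is its positive-class posterior $(1+\langle u,P\rangle)/2$. Its *uncertainty label* is the smaller of its two posteriors. The uncertainty label and the Bayes error of the task are thus

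$$b_u(P)=\frac{1-|\langle u,P\rangle|}{2},\qquad \beta(u)=\mathbb E[b_u(P)].\tag{1}$$

The estimator of Ishida et al. (2023) is the sample mean of $b_u(P)$.

For example, the $K$ one-versus-rest uncertainty labels sum to $\min\{1,2b^*(P)\}$. The corresponding Bayes errors therefore sum to a number in $[\beta^*,2\beta^*]$, which is the factor of $2$ mentioned above.

## 3 Estimation with groupings

This section gives an optimal way to combine the Bayes errors of groupings.

**Walsh groupings.** Let $N=2^q\ge K$, and give the classes distinct codes $a_1,\dots,a_K\in\mathbb F_2^q$. For $z\in\mathbb F_2^q$, define

$$u^z_k=(-1)^{z\cdot a_k},\qquad \bar\beta=\frac2N\sum_z\beta(u^z).$$

The grouping $u^0$ is trivial and has Bayes error zero. With the smallest possible $N$, at most $2K-3$ other groupings are used.

**Theorem 3.1.** *For every distribution,*

$$\bar\beta\le\beta^*\le\tfrac43\,\bar\beta .$$

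*If $\max_kP_k\ge1/2$ almost surely, then $\bar\beta=\beta^*$.*

The proof is in App. C.1. The first inequality follows from the usual orthogonality of these codes, and the work lies in the second.

One uncertainty label per instance is enough to estimate $\bar\beta$. Draw $z_1,\dots,z_n$ independently and uniformly, and let

$$\hat\beta_{\rm Group}=\frac2n\sum_{i=1}^nb_{u^{z_i}}(P_i).$$

This is an unbiased estimator of $\bar\beta$ with summands in $[0,1]$. Hoeffding's inequality and Theorem 3.1 give the following.

**Proposition 3.2.** *Let $\eta=\sqrt{\log(2/\delta)/(2n)}$. With probability at least $1-\delta$,*

$$\hat\beta_{\rm Group}-\eta\le\beta^*\le\tfrac43(\hat\beta_{\rm Group}+\eta).$$

**Limits of groupings.** We next ask whether other groupings, or a nonlinear combination of their Bayes errors, could do better.

**Definition 3.3.** The *ambiguity* $\alpha(U)$ of a family $U$ of groupings is the smallest $\alpha\in[1,\infty]$ with the following property: whenever two distributions have the same $\beta(u)$ for all $u\in U$, their multi-class Bayes errors satisfy $\beta_1^*\le\alpha\beta_0^*$.

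**Theorem 3.4.**

1. *Every family has $\alpha(U)\ge4/3$. The Walsh family attains equality.*
2. *If $\alpha(U)=4/3$, then $|U|\ge K-1$. This is tight when $K$ is a power of two.*
3. *For $K^{-1/2}\le\epsilon<1/6$, the smallest size $J$ of a family with $\alpha(U)\le4/3+\epsilon$ satisfies*

$$\frac{c\log K}{\epsilon^2\log(1/\epsilon)}-1\le J\le\frac{C\log K}{\epsilon^2}.$$

The proof is in App. C.2. The obstruction behind part 1 is simple: no binary Bayes error of a grouping distinguishes a three-way tie from a random two-way tie among the same classes.

## 4 Estimation with randomized groupings

We now allow all tasks $u\in[-1,1]^K$. Write $\|\nu\|$ for the total variation norm of a signed measure.

**An estimator for any number of classes.** The multi-class uncertainty can be approximated by a signed mixture of binary uncertainties.

**Theorem 4.1.** *For every $K$ and every integer $d\ge2$, there are $\gamma\in\mathbb R$ and a signed measure $\nu$ on $[-1,1]^K$ such that $\|\nu\|\le e^{21d}$ and*

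$$\sup_{p\in\Delta_K}\Big|b^*(p)-\gamma-\int b_u(p)\,\nu(du)\Big|\le\frac8{d^2}.$$

App. C.3 constructs $\nu$. The idea is that $\sum_k(p_k-t)_+$ vanishes exactly when $\max_kp_k\le t$. Random projections give access to a smoothed, exponentiated version of this sum, and a polynomial of degree $O(d)$ distinguishes zero from values larger than a constant multiple of $d^{-2}$.

To obtain an estimator, draw $u_i$ independently from $|\nu|/\|\nu\|$, let $\sigma_i$ be the sign of $\nu$ at $u_i$, and set

$$\hat\beta_{\rm Rand}=\gamma+\frac{\|\nu\|}{n}\sum_{i=1}^n\sigma_i\,b_{u_i}(P_i).\tag{2}$$

Its bias is at most $8/d^2$ and its standard deviation is at most $e^{21d}/\sqrt n$.

**Limits of all binary tasks.** The exponential growth in $d$ cannot be avoided.

**Theorem 4.2.** *Let $d\ge1$ be an integer and $K\ge2000d^2$. There are two distributions with equal class priors and*

$$|\beta_1^*-\beta_0^*|\ge\frac1{20000\,d^2}$$

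*that have the following property. For any $r\ge1$ tasks, the joint laws of their $r$ soft labels under the two distributions are within total variation distance $\frac12(64d)^r2^{-d}$.*

The proof is in App. C.4. Theorems 4.1 and 4.2 together determine how stable the reduction is. Let $\omega_K(\delta)$ be the supremum of $|\beta_1^*-\beta_0^*|$ over pairs of distributions with $\sup_u|\beta_1(u)-\beta_0(u)|\le\delta$.

**Corollary 4.3.** *For sufficiently small $\delta>0$ and $K\ge C\log^2(1/\delta)$,*

$$\frac{c}{\log^2(1/\delta)}\le\omega_K(\delta)\le\frac{C}{\log^2(1/\delta)}.$$

*The upper bound holds for every $K$. Moreover, for sufficiently small $\epsilon$ and $K\ge1/\epsilon$, the least $\|\nu\|$ that achieves uniform error $\epsilon$ in Theorem 4.1 is $\exp(\Theta(\epsilon^{-1/2}))$.*

**The minimax rate.** Consider an instance-free analyst who processes $n$ independent instances in order. For each instance, the analyst chooses $r$ tasks using all earlier observations, and then receives their $r$ exact soft labels. Let $\mathcal R(n,r,K)$ be the smallest worst-case value of $\mathbb E|\hat\beta-\beta^*|$ over all such procedures, including randomized ones.

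**Theorem 4.4.** *For sufficiently large $n$, $K\ge C\log^2n$ and $1\le r\le\log n/\log\log n$,*

$$\frac c{\log^2n}\le\mathcal R(n,r,K)\le\frac C{\log^2n}.$$

*The upper bound holds for every $K$ and is attained by Eq. (2).*

App. C.5 proves Corollary 4.3 and Theorem 4.4. By comparison, averaging the multi-class uncertainty labels $b^*(P_i)$ has error $O(n^{-1/2})$. With many classes, binarization therefore raises the number of instances needed for accuracy $\epsilon$ from $O(\epsilon^{-2})$ to $\exp(\Theta(\epsilon^{-1/2}))$.

The lower bound does require many classes, as the next result shows. Its proof is in App. C.6.

**Proposition 4.5.** *For $n\ge3$, $\mathcal R(n,1,K)\le(C\log n)^K/\sqrt n$.*

## 5 Certifying a classifier with groupings

We return to the comparison between a classifier and the Bayes error. A classifier $g$ with values in $[K]$ predicts $u_{g(x)}$ on the grouping $u$. Its multi-class and binary excess errors are

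$$\mathcal E^*(g)=\mathbb E\big[\max_kP_k-P_{g(x)}\big],\qquad \mathcal E_u(g)=\mathbb E\big[(-u_{g(x)}\langle u,P\rangle)_+\big].$$

A finite family $U$, with repetitions allowed, *certifies* if the following holds for every distribution and every $g$: when $\mathcal E_u(g)=0$ for all $u\in U$, also $\mathcal E^*(g)=0$.

**Theorem 5.1.**

1. *A family $U$ certifies if and only if every ordered pair $k\ne l$ admits a probability distribution on the groupings in $U$ that separate $k$ from $l$, under which each other class is on the side of $l$ with probability at least $1/2$.*
2. *There is a family of $J=\lceil700\log K\rceil$ groupings such that, for every distribution and every $g$,*
$$\mathcal E^*(g)\le\frac8J\sum_{u\in U}\mathcal E_u(g).$$
*Every certifying family has at least $\log_2K$ members.*
3. *If $U$ consists of $J<K-1$ balanced groupings, then for some distribution a classifier has zero excess error on all of them and $\mathcal E^*(g)\ge1/(J+1)$.*
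4. *The Walsh family satisfies $\mathcal E^*(g)\le\frac2N\sum_z\mathcal E_{u^z}(g)$. In particular, $K-1$ balanced groupings suffice when $K$ is a power of two.*

The proof is in App. C.7. The groupings in part 2 place about a quarter of the classes on one side. Splitting the classes evenly thus requires exponentially more tasks.

Certification works in one direction only. For $P=(0.4,0.3,0.3)$, the Bayes classifier predicts class 1 but is suboptimal on the grouping $\{1\}$ versus $\{2,3\}$.

## 6 Illustration

**Setup.** The four CIFAR-10 groupings, as listed by Ishida et al. (2023), are the following.

| | plane | car | bird | cat | deer | dog | frog | horse | ship | truck |
|---|---|---|---|---|---|---|---|---|---|---|
| Animals vs. artifacts | − | − | − | + | + | + | + | + | − | − |
| Land vs. other | − | + | − | + | + | + | − | + | − | + |
| Odd vs. even | + | − | + | − | + | − | + | − | + | − |
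| First vs. last five | + | + | + | + | + | − | − | − | − | − |

**Results.** The columns for dog and horse coincide, as do those for plane and bird. If $P$ is always an even split between dog and horse, all four binary Bayes errors vanish while $\beta^*=1/2$. The family therefore has infinite ambiguity.

It also fails to certify. On separable data with equal class priors, a classifier that swaps both pairs is perfect on all four tasks and has ten-class error $40\%$. These examples concern what the four measurements can prove. They do not suggest that the tested networks behave in this way.

Assigning the ten classes distinct four-bit codes repairs both problems. The resulting 15 groupings certify Bayes optimality, and their Bayes errors bracket $\beta^*$ as tightly, in the worst case, as those of all 511 nontrivial groupings. The lower endpoint is exact whenever every image has a majority class.

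## 7 Conclusions

We determined how much of the multi-class Bayes error survives binarization. Groupings preserve it up to the sharp factor $4/3$. Arbitrary binary tasks preserve it exactly, but with many classes they allow recovery only at the rate $1/\log^2n$. Certifying a classifier is easier and takes only logarithmically many unbalanced groupings.

Two gaps remain: the factor $\log(1/\epsilon)$ in Theorem 3.4, and the minimax rate for $K$ between the regimes of Proposition 4.5 and Theorem 4.4. The constants in Sec. 4 are large, so that section describes an asymptotic limit. For practical use we recommend the estimator of Sec. 3.

## A Summary of the results

| Available information | Best possible conclusion | Result |
|---|---|---|
| Bayes errors of all groupings | $\beta^*$ within a factor $4/3$ | Theorems 3.1, 3.4 |
| Bayes errors of all tasks, each within $\delta$ | error $\Theta(1/\log^2(1/\delta))$ for large $K$ | Corollary 4.3 |
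| Binary soft labels on $n$ instances | error $\Theta(1/\log^2n)$ for large $K$ | Theorem 4.4 |
| Optimality of $g$ on chosen groupings | certificate from $\Theta(\log K)$ groupings | Theorem 5.1 |

## B Related work

**Multi-class Bayes error bounds** based on binary subproblems go back at least to Garber and Djouadi (1988), and were developed further by Wisler et al. (2016). Sekeh et al. (2020) bound the multi-class error directly from labeled instances, and Jeong et al. (2023) estimate it from posterior vectors. Those two methods use information that binarization discards, so our lower bounds do not apply to them.

**Output codes** combine binary classifiers into a multi-class classifier (Dietterich and Bakiri, 1995). Their consistency has been studied by James and Hastie (1998), Ramaswamy et al. (2014), and Kumoi (2026). Langford and Beygelzimer (2005) used Hadamard codes and thresholded tasks to transfer regret. These works decode binary predictions separately at each instance. In Sec. 3 we see only one averaged number per task, and in Sec. 5 the binary predictions already come from one multi-class classifier. The orthogonality argument behind $\bar\beta\le\beta^*$ and Theorem 5.1(4) is standard in this literature. The sparse groupings in Theorem 5.1(2) follow the usual random construction of superimposed codes, a notion due to Kautz and Singleton (1964).

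**Approximating the maximum** by a mixture of the functions in Eq. (1) amounts to using a network with one hidden layer. Mukherjee and Basu (2017) ruled out exact finite representations. Safran et al. (2024) studied the width needed for mean-square approximation. Corollary 4.3 determines the weight needed for uniform approximation on the simplex. That all tasks together identify the law of $P$ follows from the uniqueness of lift zonoids (Koshevoy and Mosler, 1998); our contribution is the sharp stability estimate for $\beta^*$.

**Proof techniques** in Sec. 4 come from several areas. Projections with infinitely divisible coefficients are used in sketching (Indyk, 2006; Pettie and Wang, 2025), and the passage from Fourier representations to networks follows Barron (1993). The exponent $1/2$ has the same origin as the approximate degree of OR (Nisan and Szegedy, 1994). Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), and its conversion of degree into exponential weight is in the spirit of Sherstov (2011).

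## C Proofs

### C.1 Proof of Theorem 3.1

Write $u=u^z$ and let $\mathbb E_z$ average over $z$. Since the codes are distinct, $\mathbb E_z[u_ku_l]=\mathbb 1[k=l]$. Hence

$$\mathbb E_z[u_k\langle u,p\rangle]=p_k,\qquad \mathbb E_z|\langle u,p\rangle|\ge\max_kp_k.\tag{3}$$

If $p_k\ge1/2$, then $|\langle u,p\rangle|=u_k\langle u,p\rangle$ and the inequality is an equality. Since $2\mathbb E_zb_u(p)=1-\mathbb E_z|\langle u,p\rangle|$, this proves $\bar\beta\le\beta^*$ and the equality case.

For the other direction, we show that

$$\mathbb E_z|\langle u,v\rangle|\le\frac{3+\sum_kv_k}{4}\qquad\text{for all }v\in[0,1]^K.\tag{4}$$

Taking $v=p/\max_kp_k$ then gives $2\mathbb E_zb_u(p)\ge\frac34b^*(p)$, as required.

The left side of Eq. (4) is convex and the right side is affine. It suffices to treat the indicator vector of a set $A$. Let $\ell=|A|$ and $Z=\sum_{k\in A}u_k$. Since $\mathbb EZ^2=\ell$, the claim is equivalent to

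$$\mathbb E[(|Z|-1)(|Z|-3)]\ge0.$$

If $\ell$ is odd, then $Z$ is odd and the integrand is nonnegative.

If $\ell$ is even, the integrand is at least $3$ when $4$ divides $Z$, and at least $-1$ otherwise. The residue of $Z$ modulo $4$ is determined by

$$\prod_{k\in A}u_k=(-1)^{z\cdot\sum_{k\in A}a_k},$$

which is either a uniform sign or identically $1$. Thus $4$ divides $Z$ with probability at least $1/2$, and the claim follows, unless $\ell\equiv2\pmod4$ and $\sum_{k\in A}a_k=0$.

In that remaining case, distinctness of the codes forces $\ell\ge6$. Also $|Z|\in\{2,6,10,\dots\}$, so $(|Z|-2)(|Z|-6)\ge0$. Therefore $\mathbb E|Z|\le(\ell+12)/8\le(\ell+3)/4$. ∎

### C.2 Proof of Theorem 3.4

**Part 1.** Under the first distribution, choose two of the classes $1,2,3$ at random and let $P$ be uniform on them. Under the second, let $P$ be uniform on all three. A grouping has Bayes error $1/3$ under both distributions if it splits these classes, and $0$ under both otherwise. The multi-class Bayes errors are $1/2$ and $2/3$. Theorem 3.1 gives the matching upper bound.

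**Lower bounds in parts 2 and 3.** Suppose $\alpha(U)\le\alpha=4/3+\epsilon$. Let $V$ be the finite set of vectors that are uniform on two or three classes. We claim that there are real weights $w_u$ with

$$b^*(p)\le\sum_{u\in U}w_ub_u(p)\le\alpha b^*(p)\qquad(p\in V).\tag{5}$$

Otherwise, Farkas' lemma gives nonnegative measures $\mu_0,\mu_1$ on $V$ with

$$\int b_u\,d\mu_1=\int b_u\,d\mu_0\quad(u\in U),\qquad \int b^*d\mu_1>\alpha\int b^*d\mu_0.$$

Scale both by a common factor to have mass at most one, and put the missing mass on a vertex of $\Delta_K$. All of $b^*$ and $b_u$ vanish there, so the resulting distributions contradict $\alpha(U)\le\alpha$.

Define $D_{kl}=\sum_uw_u(1-u_ku_l)/2$. For a pair of classes, Eq. (5) gives $D_{kl}\le\alpha$. A grouping that splits a triple separates exactly two of its pairs. For a triple, Eq. (5) therefore gives $D_{kl}+D_{kj}+D_{lj}\ge4$. It follows that $|D_{kl}-4/3|\le2\epsilon$ for $k\ne l$.

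The matrix $B=\mathbf 1\mathbf 1^\top-\frac34D$ has unit diagonal and off-diagonal entries of magnitude at most $3\epsilon/2$. It is a linear combination of $\mathbf 1\mathbf 1^\top$ and the matrices $uu^\top$, so its rank is at most $|U|+1$.

If $\epsilon=0$, then $B$ is the identity and $|U|\ge K-1$. The nontrivial Walsh groupings attain this when $K=N$.

For part 3 we apply the theorem of Alon (2009): a real $K\times K$ matrix with unit diagonal and off-diagonal entries of magnitude at most $\eta$, where $1/(2\sqrt K)\le\eta<1/4$, has rank at least $c\log K/(\eta^2\log(1/\eta))$. Taking $\eta=3\epsilon/2$ gives the lower bound.

**Upper bound in part 3.** Draw $u^1,\dots,u^J$ independently and uniformly from $\{\pm1\}^K$, and put

$$T(p)=1-\frac1J\sum_j|\langle u^j,p\rangle|,\qquad T_0(p)=\mathbb ET(p).$$

Uniform groupings are the Walsh groupings whose codes are the standard basis of $\mathbb F_2^K$. By App. C.1, $\frac34b^*\le T_0\le b^*$, with $T_0(p)=b^*(p)$ when $\max_kp_k\ge1/2$.

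Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_p|T(p)-T_0(p)|\le4\sqrt{2\log(2K)/J}.$$

The sub-Gaussian maximal inequality also gives $\mathbb E\max_{k\ne l}|J^{-1}\sum_ju^j_ku^j_l|\le C\sqrt{\log K/J}$. For $J$ of order $\log K/\epsilon^2$, some realization makes both this supremum and this maximum at most $\eta=\epsilon/10$.

If $\max_kp_k\le1/2$, then $|T-T_0|\le\eta\le2\eta b^*$. If $p_k>1/2$, then $T(p)=1-\sum_lp_lJ^{-1}\sum_ju^j_ku^j_l$, so $|T-b^*|\le\eta b^*$. In all cases,

$$(3/4-2\eta)b^*\le T\le(1+2\eta)b^*.$$

The expectation of $T(P)$ is determined by the $J$ binary Bayes errors. Hence $\alpha(U)\le(1+2\eta)/(3/4-2\eta)\le4/3+\epsilon$. ∎

### C.3 Proof of Theorem 4.1

Write $M=\max_kp_k$ and $\epsilon=d^{-2}$.

**Step 1: two characteristic exponents.** Let $\zeta$ have the triangular density on $[-\epsilon,\epsilon]$. Its characteristic function is

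$$\kappa(\theta)=\Big(\frac{\sin(\epsilon\theta/2)}{\epsilon\theta/2}\Big)^2\ge0,\qquad\int_0^\infty\kappa(\theta)\,d\theta=\frac\pi\epsilon.$$

For $t\in[\epsilon,1]$, define

$$\psi(x)=\mathbb E|x+\zeta|-\mathbb E|\zeta|,\qquad \psi_t(x)=\mathbb E\min\{|x+\zeta|,t\}-\mathbb E|\zeta|.$$

We use the identities

$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\theta x}{\theta^2}\,d\theta,\qquad \min\{|x|,t\}=\frac2\pi\int_0^\infty\frac{(1-\cos\theta x)(1-\cos\theta t)}{\theta^2}\,d\theta.$$

The second follows from the first by the product formula for cosines. Put $\rho(d\theta)=\frac2\pi\kappa(\theta)\theta^{-2}d\theta$ on $(0,\infty)$. Since $|\zeta|\le t$, we obtain

$$\psi(x)=\int(1-\cos\theta x)\,\rho(d\theta),\qquad \psi_t(x)=\int(1-\cos\theta x)(1-\cos\theta t)\,\rho(d\theta),$$

and $\int\theta^2\rho(d\theta)=2/\epsilon$.

By the Lévy–Khintchine formula, for integers $i,j\ge0$ the function $e^{-i\psi-j\psi_t}$ is the characteristic function of a symmetric variable with variance at most $4(i+j)/\epsilon$. If $\omega\in\mathbb R^K$ has independent coordinates with this law, then

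$$\exp\Big(-\sum_k\big(i\psi(p_k)+j\psi_t(p_k)\big)\Big)=\mathbb E\cos\langle\omega,p\rangle.\tag{6}$$

**Step 2: detecting a coordinate above $t$.** For $x\ge0$ we have $0\le\psi(x)\le x$ and $\psi_t(x)\ge0$. The difference

$$\psi(x)-\psi_t(x)=\mathbb E(|x+\zeta|-t)_+$$

vanishes for $x\le t-\epsilon$. By Jensen's inequality it is at least $(x-t)_+$. Define

$$D_t(p)=e^{-\sum_k\psi_t(p_k)}-e^{-\sum_k\psi(p_k)}.$$

Using $\sum_k\psi(p_k)\le1$ and $e^y-1\ge y$, we get

$$\frac{(M-t)_+}{e}\le D_t(p)\le1,\qquad D_t(p)=0\ \text{ if }t\ge M+\epsilon.\tag{7}$$

**Step 3: polynomial amplification.** Let $Q(y)=\sum_jQ_jy^j$ be the polynomial of degree $2(d-1)$ defined by

$$Q(\sin^2\varphi)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^4.$$

Then $Q(0)=1$, and $0\le Q(y)\le\min\{1,(d^2y)^{-2}\}$ on $(0,1]$.

All roots of $Q$ are positive, so its coefficients alternate in sign. With $U_{d-1}$ the Chebyshev polynomial of the second kind,

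$$\sum_j|Q_j|2^j=Q(-2)=\big(U_{d-1}(\sqrt3)/d\big)^4\le(\sqrt3+\sqrt2)^{4(d-1)}\le100^d.\tag{8}$$

Set

$$\Phi(p)=\int_\epsilon^1\big(1-Q(D_t(p))\big)\,dt.$$

The integrand lies in $[0,1]$ and vanishes for $t\ge M+\epsilon$, so $\Phi\le M$. The lower bound in Eq. (7) gives

$$M-\Phi\le\epsilon+\int_0^\infty\min\Big\{1,\frac{e^2}{d^4s^2}\Big\}ds=\frac{1+2e}{d^2}\le\frac7{d^2}.$$

Expand each power of $D_t$ by the binomial theorem. By Eqs. (6) and (8), $\Phi$ is a signed mixture, of total mass at most $100^d$, of functions $\mathbb E\cos\langle\omega,p\rangle$. In each of them, the coordinates of $\omega$ have variance at most $8d^3$.

**Step 4: truncation.** Put $\Lambda=8d^5100^d$, and replace each $\omega_k$ by $\omega_k\mathbb 1[|\omega_k|\le\Lambda]$. Each expected cosine changes by at most

$$\sum_kp_k\,\mathbb E\big[|\omega_k|\mathbb 1[|\omega_k|>\Lambda]\big]\le8d^3/\Lambda.$$

So $\Phi$ changes by at most $d^{-2}$. We have approximated $M$ within $8/d^2$ by a signed mixture of mass at most $100^d$ of functions $\cos(\Lambda\langle v,p\rangle)$ with $v\in[-1,1]^K$.

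**Step 5: conversion to tasks.** For $f(y)=\cos\Lambda y$ and $|y|\le1$, integration by parts gives

$$f(y)=f(1)-f'(1)+\frac12\int_{-1}^1|y-s|f''(s)\,ds.$$

For $y=\langle v,p\rangle$, we have $|y-s|=2-4b_u(p)$, where $u=(v-s\mathbf 1)/2$ is a task. Each cosine is therefore a constant plus a signed mixture of uncertainty labels with mass at most $4\Lambda^2$. The total mass is at most

$$4\Lambda^2100^d=256\,d^{10}10^{6d}\le e^{21d}\qquad(d\ge2).$$

Since $b^*=1-M$, the theorem follows. ∎

### C.4 Proof of Theorem 4.2

**Step 1: a family of distributions.** Put $m=1000d^2$. Let $\mu_0$ be uniform on $[-\frac12,\frac12]$, let $\mu_1$ be uniform on $\{\frac34\le|x|\le1\}$, and put $\mu_s=(1-s)\mu_0+s\mu_1$.

Given $s\in I=[0,1/28]$, draw $X_1,\dots,X_m$ independently from $\mu_s$ and set

$$P_{2i-1}=\frac{1+X_i}{2m},\qquad P_{2i}=\frac{1-X_i}{2m}.$$

Any remaining coordinates are zero. By symmetry, the class priors do not depend on $s$. Also,

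$$\mathbb E_s\max_kP_k=\frac{1+H(s)}{2m},\qquad H(s)=\mathbb E_s\max_i|X_i|\in[0,1].$$

**Step 2: moment matching.** We have $H(0)\le1/2$ and $H(3/m)\ge\frac34(1-e^{-3})>0.7$.

Suppose a polynomial $Q$ of degree at most $d$ were within $0.05$ of $H$ on $I$. Then $Q(3/m)-Q(0)\ge0.1$ and $|Q-\frac12|\le0.55$ on $I$. Markov's inequality for polynomials gives $|Q'|\le2d^2\cdot28\cdot0.55=30.8d^2$. Thus $Q(3/m)-Q(0)\le0.0924$, a contradiction.

By Hahn–Banach duality, if a continuous function on a compact interval has distance $E$ from the polynomials of degree at most $d$, then two probability measures on that interval have equal first $d$ moments and integrals of the function that differ by $2E$. We obtain such measures $\pi_0,\pi_1$ on $I$ with $|\int H\,d(\pi_1-\pi_0)|\ge0.1$.

Define distribution $j\in\{0,1\}$ by drawing $s\sim\pi_j$ afresh for each instance and then drawing $P$ as above. The two Bayes errors differ by at least $1/(20m)=1/(20000d^2)$.

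**Step 3: complex mixing weights.** Let $\phi_s$ be the Fourier transform of $\mu_s$, now for complex $s$. The elementary bound $1-|\sin y/y|\ge\min\{1,y^2\}/7$ gives

$$1-|\phi_0(\theta)|\ge\frac{\min\{4,\theta^2\}}{28}.$$

Both $1-\phi_0(\theta)$ and $1-\phi_1(\theta)$ lie in $[0,\min\{2,\theta^2/2\}]$. Hence $|\phi_1(\theta)-\phi_0(\theta)|\le\min\{4,\theta^2\}/2$, and

$$|\phi_s(\theta)|\le1\qquad\text{for all real }\theta\text{ and all }|s|\le1/14.\tag{9}$$

For these $s$, the density of $\mu_s$ has $L^2$ norm $(|1-s|^2+2|s|^2)^{1/2}\le1.1$.

**Step 4: projections are indistinguishable.** The soft labels of $r$ tasks form an affine function of $X=(X_1,\dots,X_m)$. Let $r'\le r$ be the rank of its linear part. If $r'=0$, there is nothing to prove.

Otherwise, keep $r'$ independent rows of the linear part. Choose $r'$ columns with maximal absolute determinant, and multiply on the left by the inverse of that submatrix. The resulting matrix $B$ contains an identity submatrix. By Cramer's rule, all its entries lie in $[-1,1]$. The soft labels are a function of $BX$, so it suffices to compare the laws of $BX$.

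The image of $\mu_s^{\otimes m}$ under $B$ has a density $f_s$ supported in $[-m,m]^{r'}$. This density is a polynomial in $s$, say $f_s=\sum_js^jF_j$. For $|s|\le1/14$, Eq. (9) and the identity submatrix give

$$|\hat f_s(\xi)|=\prod_{i=1}^m|\phi_s((B^\top\xi)_i)|\le\prod_{l=1}^{r'}|\phi_s(\xi_l)|.$$

Plancherel's theorem yields $\|f_s\|_2\le1.1^{r'}$. By the Cauchy–Schwarz inequality,

$$\|f_s\|_1\le(1.1\sqrt{2m})^{r'}\le(64d)^r.$$

Cauchy's integral formula on $|s|=1/14$ now gives $\|F_j\|_1\le(64d)^r14^j$.

The moments of $\pi_0$ and $\pi_1$ agree up to order $d$, and their $j$th moments lie in $[0,28^{-j}]$. Therefore

$$\Big\|\int f_s\,d(\pi_1-\pi_0)\Big\|_1\le(64d)^r\sum_{j>d}2^{-j}=(64d)^r2^{-d}.$$

The total variation distance is half of this $L^1$ distance. ∎

### C.5 Proofs of Corollary 4.3 and Theorem 4.4

**Corollary 4.3.** Theorem 4.1 gives $\omega_K(\delta)\le16/d^2+e^{21d}\delta$. Taking $d=\lfloor\log(1/\delta)/42\rfloor$ proves the upper bound.

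For the lower bound, use Theorem 4.2 with $r=1$. Since $b_u\in[0,1/2]$, its two distributions satisfy

$$\sup_u|\beta_1(u)-\beta_0(u)|\le16d\,2^{-d}.$$

This is at most $\delta$ for $d=\lceil2\log(1/\delta)\rceil$ and sufficiently small $\delta$.

For the last assertion, Theorem 4.1 with $d=\lceil\sqrt{8/\epsilon}\rceil$ gives the upper bound. Conversely, integrate any approximation with uniform error $\epsilon$ against the two distributions. This gives

$$\frac1{20000d^2}\le2\epsilon+16d\,2^{-d}\|\nu\|.$$

With $d=\lfloor(80000\epsilon)^{-1/2}\rfloor$, we have $K\ge2000d^2$ and $\|\nu\|\ge\epsilon2^d/(8d)$. ∎

**Theorem 4.4.** With $d=\lfloor(\log n)/84\rfloor$, the estimator in Eq. (2) has expected absolute error at most $8/d^2+n^{-1/4}$.

For the lower bound, take $d=\lceil5\log n\rceil$ in Theorem 4.2. For large $n$, the condition on $r$ gives $(64d)^r\le n^2$, while $2^{-d}\le n^{-3}$.

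Run the analyst on both distributions with the same internal randomness. As long as the histories agree, the same tasks are chosen, and the next observations can be coupled to disagree with probability at most $1/(2n)$. The complete histories are therefore within total variation distance $1/2$. Le Cam's two-point inequality gives

$$\max_{j\in\{0,1\}}\mathbb E_j|\hat\beta-\beta_j^*|\ge\frac{|\beta_1^*-\beta_0^*|}{4}\ge\frac1{80000\,d^2}.\qquad∎$$

### C.6 Proof of Proposition 4.5

Take $\zeta$ and $\kappa$ as in App. C.3, now with $\epsilon=1/n$. For $t\in[\epsilon,1]$, let

$$S_t(x)=\Pr(|x+\zeta|\le t)=\frac2\pi\int_0^\infty\cos(\theta x)\frac{\sin\theta t}{\theta}\,\kappa(\theta)\,d\theta.$$

The absolute mass of this cosine representation is at most $C\log n$.

For $x\ge0$, $S_t(x)$ equals $1$ when $x\le t-\epsilon$ and $0$ when $x\ge t+\epsilon$. Hence

$$\int_\epsilon^1\Big(1-\prod_kS_t(p_k)\Big)dt$$

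is within $2/n$ of $\max_kp_k$. It can be written as $\int\cos\langle\omega,p\rangle\,\sigma(d\omega)$ with $\|\sigma\|\le1+(C\log n)^K$.

For $\omega\ne0$, the task $u=(\mathbf 1+\omega/\|\omega\|_\infty)/2$ has $\langle u,P\rangle\ge0$, so its uncertainty label determines $\langle\omega,P\rangle$. Draw one $\omega$ per instance from $|\sigma|/\|\sigma\|$ and average the signed, rescaled cosines as in Eq. (2). This estimates $1-\beta^*$ with expected error at most $2/n+\|\sigma\|/\sqrt n$. ∎

### C.7 Proof of Theorem 5.1

**Part 1.** Suppose the stated distribution $w$ exists for $(k,l)$. Then $\sum_uw_uu_ku_i$ equals $1$ for $i=k$, equals $-1$ for $i=l$, and is at most $0$ otherwise. Consequently,

$$p_l-p_k\le\sum_uw_u(-u_k\langle u,p\rangle)\le\sum_uw_u(-u_k\langle u,p\rangle)_+.\tag{10}$$

Apply this with $k=g(x)$ and $l$ a most probable class, whenever these differ. It shows that $U$ certifies.

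Conversely, suppose $U$ certifies. Considering a constant posterior and the constant classifier $k$ shows that

$$p\ge0\ \text{ and }\ u_k\langle u,p\rangle\ge0\ \ (u\in U)\quad\Longrightarrow\quad p_k\ge p_l.$$

By Farkas' lemma, there are $w_u\ge0$ with $\sum_uw_uu_ku\le e_k-e_l$ coordinatewise, where $e_k$ is the $k$th unit vector. Coordinate $k$ gives $\sum_uw_u\le1$, and coordinate $l$ gives $\sum_uw_uu_ku_l\le-1$. Thus $w$ is a probability distribution supported on groupings that separate $k$ from $l$. The other coordinates give the remaining condition.

**Part 2.** Draw $J$ groupings with independent entries, each equal to $+1$ with probability $1/4$. Let $U_{kl}$ consist of those with $u_k=+1$ and $u_l=-1$. Each grouping belongs to $U_{kl}$ with probability $3/16$. For distinct $k,l,i$, Hoeffding's inequality gives

$$\Pr\big(|U_{kl}|<J/8\big)\le e^{-J/128},\qquad \Pr\Big(\sum_{u\in U_{kl}}u_i>0\Big)\le e^{-9J/2048}.$$

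There are at most $K^3$ such events, and $K^3e^{-9J/2048}<1$ for $J\ge700\log K$. Some family therefore avoids all of them.

For that family, the uniform distribution on $U_{kl}$ satisfies the condition of part 1 with $w_u\le8/J$. Taking expectations in Eq. (10) proves the stated inequality.

By part 1, a certifying family separates every pair of classes. It must therefore satisfy $2^{|U|}\ge K$.

**Part 3.** The polytope $\{p\in\Delta_K:\langle u,p\rangle=0\text{ for all }u\in U\}$ contains the uniform vector. It is defined by nonnegativity and $J+1$ equations, so it has a vertex $p$ with at most $J+1<K$ nonzero coordinates.

Let $P=p$ almost surely, and let $g$ predict a class outside its support. All binary excess errors vanish, while $\mathcal E^*(g)=\max_kp_k\ge1/(J+1)$.

**Part 4.** Using $2(-y)_+=|y|-y$ and Eq. (3), we have

$$2\,\mathbb E_z(-u^z_k\langle u^z,p\rangle)_+=\mathbb E_z|\langle u^z,p\rangle|-p_k\ge\max_lp_l-p_k.$$

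Set $k=g(x)$ and take expectations. The trivial grouping contributes zero, and when $K=N$ the other $K-1$ groupings are balanced. ∎
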